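# GEOMETRIC PROGRAMMING: AN ASYMPTOTIC DUALITY THEORY FOR SOLVABLE $l_p$ PROGRAMS AND CONVEX ANALYTIC PROGRAMS WITHOUT KUHN-TUCKER MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

The duality theorem of Peterson and Ecker ([1, Theorem 2], proved in [2]) concerns an $l_p$ program that is consistent and has a consistent dual. It asserts that the program has a minimum, that this minimum equals the dual supremum, and that the supremum is attained exactly when Kuhn-Tucker multipliers exist. We determine, to leading order, what happens when they do not exist. After a linear change of scale, every small relaxation of the constraints that lowers the minimum is close to a member of one of finitely many compact families of $l_p$ programs. Every member of these families satisfies Slater's condition and has a dual maximum. This yields an asymptotic formula for the optimal value, with its exact coefficient, that is uniform over all small relaxations. It also yields the exact rate and coefficient with which the duality gap closes when the multipliers are bounded by a large number $R$, and it identifies the limits of the rescaled dual maximizers. For a solvable convex quadratically constrained quadratic program without multipliers, the gap is always asymptotic to a positive multiple of $R^{-1/(2^d-1)}$ for some integer $d\ge1$. The theory also admits arbitrary convex real-analytic terms, provided that the primal minimum is attained.

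The theorem of [1] was reproved by Terlaky [3] and by Glineur and Terlaky [4]. The absence of a gap was extended to faithfully convex and to separable functions (Rockafellar [5], Tseng [6]), and primal attainment is known for convex polynomials (Belousov and Klatte [7]). The closest quantitative results are Hölder error bounds (Wang and Pang [8], Borwein, Li and Yao [9], Lindstrom, Lourenço and Pong [10]). The most recent, due to Yi, Li and Pong [11], has exponent $D^{-\min(m,r)}$ for $r$ convex polynomials of degree at most $D$ in $m$ variables. These are one-sided estimates, shown to be sharp on particular systems, and they supply neither a leading coefficient nor a limiting dual solution. Exact expansions in the absence of multipliers are known at the square-root order under second-order hypotheses (Bonnans and Shapiro [12, Chapter 4]). For $l_p$ programs the existence of some unspecified power law along each ray follows from Miller [13]. Our construction borrows facial reduction (Borwein and Wolkowicz [14]; compare [2, III] and [8]), the least-key-first rule of Dijkstra [15], and the principal parts of convex functions found by Schulz [16].

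The programs to be studied are the following.

**PRIMAL PROGRAM A($u$).** *Minimize $G_0(z)$ over all $z$ in $E_m$ such that $G_k(z)\le u_k$ for $k=1,\dots,r$.*

Here

$$G_k(z)=F_k(z)+\sum_{i\in[k]}p_i^{-1}|g_i\cdot z-b_i|^{p_i},\qquad k=0,1,\dots,r,$$

where the $[k]$ are disjoint finite sets, $p_i>1$, and each $F_k$ is convex and real-analytic on $E_m$. The infimum is denoted by $M(u)$, and program A means A($0$). When every $F_k$ is affine we speak of an *$l_p$ program*. This is the primal program of [1] with its subspace written in parametric form, and it includes all convex quadratically constrained quadratic programs.

**DUAL PROGRAM B($R$).** *Maximize*

$$V(\lambda)=\inf_z\Big\{G_0(z)+\sum_1^r\lambda_kG_k(z)\Big\}$$

*over all $\lambda\ge0$ such that $\lambda_1+\dots+\lambda_r\le R$.*

The supremum is denoted by $N(R)$, and program B means B($\infty$). For an $l_p$ program, B is the dual of [1] with some variables maximized out. Indeed, put $\lambda_0=1$ and $1/p_i+1/q_i=1$. By [17, Theorem 16.3], $V(\lambda)$ is the maximum of

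$$\sum_{k=0}^r\Big\{\lambda_kF_k(0)-\sum_{i\in[k]}\big(q_i^{-1}\lambda_k^{1-q_i}|y_i|^{q_i}+b_iy_i\big)\Big\}$$

subject to $\sum_k\big(\lambda_k\nabla F_k+\sum_{[k]}y_ig_i\big)=0$. When $\lambda_k=0$, the variables $y_i$ with $i\in[k]$ and their terms are set to zero. If there is no such $y$, then $V(\lambda)=-\infty$.

A *Kuhn-Tucker vector* for a program with finite infimum is a nonnegative vector of multipliers for which the Lagrangian has that same infimum. A program is *superconsistent* if some point satisfies all its inequality constraints strictly. A superconsistent convex program with finite infimum has Kuhn-Tucker vectors [17, Theorem 28.2], and these are then precisely the optimal solutions to its dual.

*We assume throughout that program A has an optimal solution.* For an $l_p$ program this is equivalent to the consistency of the primal and dual programs [1, Theorems 1 and 2]. A translation preserves the form of the $G_k$, so we take the origin to be optimal. Put $c_k=\nabla G_k(0)$, and let $K$ consist of $0$ and those $k\ge1$ for which $G_k(0)=0$.

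The first lemma extracts the principal part of each function. Its analytic case is essentially due to Schulz [16].

**LEMMA 1.** *For each $k$ there are a finite set $J_k$, vectors $a_i$ and numbers $\pi_i>1$ for $i\in J_k$, and finite convex functions $h_k$ and $H_k$ of $x=(x_i)_{i\in J_k}$, zero at the origin and positive elsewhere, such that*

$$G_k(z)=G_k(0)+c_k\cdot z+h_k\big((a_i\cdot z)_{i\in J_k}\big)\tag{1}$$

*and, with $\delta_tx=(t^{1/\pi_i}x_i)_{i\in J_k}$,*

$$t^{-1}h_k(\delta_tx)\to H_k(x)\quad\text{as }t\downarrow0,\text{ uniformly on bounded sets.}\tag{2}$$

*An index $i\in[k]$ with $b_i=0$ contributes $a_i=g_i$, $\pi_i=p_i$, and the summand $p_i^{-1}|x_i|^{p_i}$ of $H_k$. One with $b_i\ne0$ contributes $a_i=g_i$, $\pi_i=2$, and the summand $\frac12(p_i-1)|b_i|^{p_i-2}x_i^2$. The function $F_k$ contributes a polynomial summand and even integer exponents, which do not exceed its degree if it is a polynomial.*

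We regard $K$ and the sets $J_k$ as mutually disjoint. To each $u$ in $[0,1)^r$ we attach a list of indices. Put $u_0=0$, give each $k\in K$ the *key* $u_k$, and let $\Gamma_0=\{0\}$. Perform the following steps for $j=1,2,\dots$ until every index that has a key has been listed.

(a) Place in position $j$ an unlisted index of least key, and call that key $t_j$. Ties are settled by a fixed ordering in which $0$ comes first.

(b) If the index is $k\in K$, let $\Gamma_j$ be the convex cone generated by $\Gamma_{j-1}$ and $c_k$. If it is $i\in J_k$, use $\Gamma_{j-1}$ and $\pm a_i$ instead.

(c) Call a listed index $k\in K$ *tight* once $-c_k\in\Gamma_j$. For each $k$ that has just become tight, put $\tau(k)=j$ and $w_k=t_j$, and give each $i\in J_k$ the key $w_k^{1/\pi_i}$.

Given the data of Lemma 1, these steps involve only comparisons of keys and linear feasibility problems. Let $s$ be the length of the list and $\nu(\cdot)$ the position of an index. Since $t^{1/\pi_i}\ge t$ on $[0,1)$, there is an $n\ge1$ with

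$$0=t_1=\dots=t_n<t_{n+1}\le\dots\le t_s<1.$$

The list together with $n$ is called the *type* $\sigma$ of $u$. There are finitely many types, and the type determines $\Gamma_j$, $\nu$ and $\tau$. Put

$$L_j=\Gamma_j\cap(-\Gamma_j),\qquad W=L_s\cap L_n^\perp,\qquad I=\{k \mid k\text{ becomes tight and }\tau(k)>n\},$$

and let $P_j$ be the orthogonal projection onto $L_j\cap L_{j-1}^\perp$. A type is *proper* if $0\in I$. Each proper type, with each point $\rho=(\rho_{n+1},\dots,\rho_{s-1})$ of the closed cube $[0,1]^{s-n-1}$, determines a third program.

**NORMALIZED PROGRAM C($\sigma,\rho$).** *Minimize $\hat G_0(\zeta)$ over all $\zeta$ in $W$ such that $\hat G_k(\zeta)\le0$ for $k\in I\setminus\{0\}$.*

Here

$$\hat G_k(\zeta)=c_k\cdot T_{\tau(k)}\zeta+H_k\big((a_i\cdot T_{\nu(i)}\zeta)_{i\in J_k}\big)-\rho_{\nu(k),\tau(k)},$$

where $\rho_j=0$ for $j\le n$, and

$$\rho_{j,l}=\rho_j\rho_{j+1}\cdots\rho_{l-1},\qquad\rho_{l,l}=1,\qquad T_l=\sum_{j\le l}\rho_{j,l}P_j .$$

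If A is an $l_p$ program, then so is C, with exponents among $2$ and the $p_i$. A vector $u$ of type $\sigma$ determines the point $\rho(u)$ of the cube with coordinates $t_j/t_{j+1}$.

The first theorem shows that program C is regular on the whole closed cube, however degenerate program A may be.

**THEOREM 1.** *Suppose that program A has an optimal solution. Then*

(I) *For each $u\in[0,1)^r$ the index $0$ becomes tight, and*

$$w_0=u_k^{1/(\pi_{i_1}\cdots\pi_{i_d})},\qquad 0\le d\le\min(m,r),$$

*where $k\in K$ and $i_1,\dots,i_d$ depend only on the type of $u$.*

(II) *For each proper type $\sigma$ and each $\rho$, program C($\sigma,\rho$) is superconsistent and has a minimum $-\gamma_\sigma(\rho)$. Its dual has a maximum of the same value.*

(III) *The function $\gamma_\sigma$ is positive and Lipschitz continuous on the closed cube.*

The main theorem shows that these regular programs govern both the values and the multipliers of all small relaxations of program A.

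**THEOREM 2.** *Suppose that program A has an optimal solution, and let $u\in[0,1)^r$. Then*

(I) *If the type of $u$ is not proper, that is, if $w_0=0$, then $M(u)=M(0)$.*

(II) *If the type $\sigma$ of $u$ is proper and $u$ is small, then program A($u$) has a minimum, and*

$$M(0)-M(u)=w_0\,\big[\gamma_\sigma(\rho(u))+o(1)\big],$$

*where $o(1)$ tends to zero as $u\to0$ in any manner. If all the $G_k$ are quadratic, this term is zero for small $u$.*

(III) *Let $u\to0$ along a sequence of fixed proper type $\sigma$ with $\rho(u)\to\rho$, and let $\lambda(u)$ be Kuhn-Tucker vectors for A($u$). Then eventually $\lambda_k(u)=0$ for each $k$ that does not become tight. The vectors*

$$\big(w_k\lambda_k(u)/w_0\big)_{k\in I\setminus\{0\}}$$

*are bounded, and all their limit points are optimal solutions to the dual of C($\sigma,\rho$).*

The vectors $\lambda(u)$ exist whenever $u$ is small and all its components are positive. Every sequence of proper types tending to zero has a subsequence of the kind described in conclusion III.

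Now take $u=\varepsilon\mathbf 1=(\varepsilon,\dots,\varepsilon)$ with $0<\varepsilon<1$. Each key is zero or a fixed positive power of $\varepsilon$, so the type $\sigma$ does not depend on $\varepsilon$. If this type is proper, then $\rho(u)$ tends to a vertex $\rho^*$ of the cube as $\varepsilon\downarrow0$, and we write

$$w_k=\varepsilon^{\theta_k}\quad(k\in I),\qquad\theta=\theta_0,\qquad\gamma=\gamma_\sigma(\rho^*).$$

The next theorem treats exactly the case in which [1, Theorem 2] provides no dual solution.

**THEOREM 3.** *Suppose that program A has an optimal solution but no Kuhn-Tucker vector. Then*

(I) *The type of $\varepsilon\mathbf 1$ is proper, $0<\theta<1$, and $M(0)-M(\varepsilon\mathbf 1)\sim\gamma\varepsilon^\theta$ as $\varepsilon\downarrow0$.*

(II) *As $R\to\infty$,*

$$M(0)-N(R)\sim(1-\theta)\,\gamma\,(\theta\gamma/R)^{\theta/(1-\theta)}.$$

(III) *Let $\lambda(R)$ be optimal for B($R$), and put $\varepsilon_R=(\theta\gamma/R)^{1/(1-\theta)}$. Then $\lambda_k(R)=0$ for $k\notin I$ and large $R$, and the distance from*

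$$\big(\varepsilon_R^{\theta_k-\theta}\lambda_k(R)\big)_{k\in I\setminus\{0\}}$$

*to the nonempty optimal set of the dual of C($\sigma,\rho^*$) tends to zero.*

For an illustration take $G_0=-z_2$, $G_1=z_1^2$ and $G_2=z_2^2-z_1$. The list gives $w_0=\max(u_1^{1/4},u_2^{1/2})$, so $\theta=1/4$. Program C($\sigma,\rho^*$) minimizes $-\zeta_2$ subject to $\zeta_1^2\le1$ and $\zeta_2^2\le\zeta_1$. It has $\gamma=1$ and the unique Kuhn-Tucker vector $(1/4,1/2)$. Theorem 3 therefore gives a gap asymptotic to $\frac34(4R)^{-1/3}$, with $\lambda_1\sim R$ and $\lambda_2\sim(R/2)^{1/3}$. These can be checked against $V(\lambda)=-1/(4\lambda_2)-\lambda_2^2/(4\lambda_1)$.

The last theorem lists the exponents that occur.

**THEOREM 4.** *Fix $m,r\ge1$. As program A ranges over those programs of one of the following classes that satisfy the hypotheses of Theorem 3, the values of $1/\theta$ are exactly the products of $d$ factors, $1\le d\le\min(m,r)$, drawn with repetition from the set indicated.*

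(I) *Convex quadratically constrained quadratic programs: $\{2\}$.*

(II) *$l_p$ programs with exponents in a nonempty set $S\subset(1,\infty)$: $S\cup\{2\}$.*

(III) *Convex polynomial programs of degree at most $D$, where $D\ge2$: the even integers in $[2,D]$.*

We turn to the proofs. Subtracting a constant from $G_0$, we assume that $M(0)=G_0(0)=0$.

**PROOF OF LEMMA 1.** The asserted properties pass to sums when the index sets are joined disjointly. For a power term, (2) is an identity if $b_i=0$ and follows from Taylor's formula if $b_i\ne0$. Positivity follows from strict convexity. It remains to treat

$$h(z)=F_k(z)-F_k(0)-\nabla F_k(0)\cdot z\ge0.$$

Let $\omega(v)\in\{2,4,\dots,\infty\}$ be the order of vanishing of $t\mapsto h(tv)$ at $0$. Because

$$0\le h(t(v+v'))\le\tfrac12h(2tv)+\tfrac12h(2tv'),$$

the sets $X_l=\{v\mid\omega(v)\ge l\}$ are nested subspaces. By analyticity $h$ vanishes on $X_\infty$, and hence it is invariant under translation by $X_\infty$ [17, Corollary 8.6.1]. Choose a basis $(v_i)$ of $E_m$ that contains a basis of each $X_l$, and let $(a_i)$ be the dual basis. Retain the indices with $\pi_i=\omega(v_i)<\infty$, and put $\tilde h(x)=h(\sum x_iv_i)$. Then $h(z)=\tilde h((a_i\cdot z)_i)$. If $\tilde h(x)=0$, then $h$ vanishes on the segment from $0$ to $\sum x_iv_i$. That vector therefore lies in $X_\infty$, and $x=0$.

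Jensen's inequality gives $\tilde h(\delta_tx)=O(t)$ for each $x$. Assign the weight $\sum l_i/\pi_i$ to the monomial $\prod x_i^{l_i}$. The Taylor series of $\tilde h$ can then have no nonzero part of weight less than $1$, since the part of least weight would violate this estimate. Consequently $t^{-1}\tilde h(\delta_tx)$ converges, uniformly on bounded sets, to the part $H$ of weight $1$. This is a nonnegative convex polynomial.

The zero set of $H$ is convex and contains $0$. A polynomial that vanishes on a segment vanishes on its line, so the zero set is a subspace. Being invariant under the $\delta_t$, it is the sum of its intersections with their eigenspaces. If it were not $\{0\}$, it would contain some $x\ne0$ supported on indices with a common value $\pi_i=l$. Then $v=\sum x_iv_i$ would satisfy $h(tv)=o(t^l)$ and lie in $X_{l+1}$, contrary to the choice of basis. Thus $H$ is positive away from the origin. ∎

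Three facts about the list will be used repeatedly.

(i) *The space $L_j$ is generated as a cone by the $c_k$ with $\tau(k)\le j$ and the $\pm a_i$ with $\nu(i)\le j$.* These are the generators of $\Gamma_j$ that lie in $L_j$, and a generator that has a positive coefficient in a representation of an element of $L_j$ lies in $L_j$ itself.

(ii) *For each $j$ there is a vector $v\perp L_j$ such that $c_k\cdot v\le-1$ for every $k$ that is listed but not tight after step $j$.* For each such $k$, separate $-c_k$ from the polyhedral cone $\Gamma_j$ by a vector of the polar cone. Then add these vectors and rescale.

(iii) *If $k$ becomes tight, then $G_k$ is invariant under translation by $L_s^\perp$. If $\tau(k)\le n$, then $u_k=0$ and $G_k$ vanishes on $L_n^\perp$.* This follows from (1), because $c_k$ and the $a_i$, $i\in J_k$, lie in $L_s$. When $\tau(k)\le n$ the keys of these indices are zero, so the vectors lie in $L_n$.

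The next lemma contains the two estimates that are uniform over the cube.

**LEMMA 2.** *For each proper type there are numbers $\beta,\kappa>0$ and a point $\zeta^\circ\in W$ such that, for every $\rho$,*

(I) *each $\zeta\in W$ with $\hat G_k(\zeta)\le1$ for all $k\in I$ satisfies $|\zeta|\le\beta$;*

(II) *$\hat G_k(\zeta^\circ)\le-\kappa$ for all $k\in I$, including $k=0$.*

**PROOF.** For (I), "bounded" will mean bounded independently of $\rho$ and of such $\zeta$. We show by induction on $l=n,\dots,s$ that $T_l\zeta$ is bounded. This suffices because $P_lT_l\zeta=P_l\zeta$. We have $T_n\zeta=0$, and for $l>n$,

$$T_l\zeta=\rho_{l-1}T_{l-1}\zeta+P_l\zeta\in L_l.$$

It is therefore enough to bound $a\cdot T_l\zeta$ from above for each generator $a$ of $L_l$ named in (i). There are three cases.

If $a\in L_{l-1}$, then $a\cdot T_l\zeta=\rho_{l-1}\,a\cdot T_{l-1}\zeta$, which is bounded by induction.

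If $a=c_k$ with $\tau(k)=l$, then $k\in I$, and $H_k\ge0$ gives $c_k\cdot T_l\zeta\le2$.

If $a=\pm a_i$ with $\nu(i)=l$ and $i\in J_k$, then $n<\tau(k)<l$, because the key $t_l$ is positive. By induction $c_k\cdot T_{\tau(k)}\zeta$ is bounded. The inequality $\hat G_k(\zeta)\le1$ then bounds the term $H_k$ in $\hat G_k$. A finite convex function with a unique minimizer has bounded level sets, so the argument $a_i\cdot T_l\zeta$ of $H_k$ is bounded. This completes the induction.

For (II), let $n<j\le s$. Apply (ii) at step $j-1$ and put $v_j=P_jv$. If $\nu(k)<\tau(k)=j$, then $c_k\in L_j$ and $v\perp L_{j-1}$, so $c_k\cdot v_j=c_k\cdot v\le-1$. Put

$$\xi=\sum_{j=n+1}^s\eta^{s-j}v_j ,\qquad 0<\eta<1 .$$

For a sufficiently small fixed $\eta$, every $k\in I$ with $\nu(k)<\tau(k)=l$ satisfies

$$c_k\cdot T_l\xi\le\eta^{s-l}\Big(-1+\eta\sum_j|c_k\cdot v_j|\Big)\le-\tfrac12\eta^s$$

for all $\rho$. The index $0$ is of this kind.

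Choose $\pi>1$ not exceeding any $\pi_i$. By (2), $H_k(\delta_tx)=tH_k(x)$. For $0<\alpha\le1$ we have $\alpha x=\delta_{\alpha^\pi}x'$ with $|x_i'|\le|x_i|$, so $H_k(\alpha x)=O(\alpha^\pi)$ uniformly for bounded $x$. Hence, uniformly in $\rho$,

$$\hat G_k(\alpha\xi)\le\begin{cases}-\frac12\alpha\eta^s+O(\alpha^\pi)&\text{if }\nu(k)<\tau(k),\\ -1+O(\alpha)&\text{if }\nu(k)=\tau(k).\end{cases}$$

Take $\zeta^\circ=\alpha\xi$ with $\alpha$ small. ∎

A standard argument now converts these estimates into stability.

**LEMMA 3.** *Fix a proper type and a point $\rho$. Let $f_k$, $k\in I$, be finite convex functions on $W$ with $|f_k-\hat G_k|\le e$ on the ball $|\zeta|\le\beta+1$, where $e\le\min(1,\kappa/2)$. Then the program of minimizing $f_0$ subject to $f_k\le0$, $k\in I\setminus\{0\}$, has an optimal solution with $|\zeta|\le\beta$. Its minimum differs from that of C($\sigma,\rho$) by at most $\Lambda e$, where $\Lambda$ depends only on the type.*

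**PROOF.** By Lemma 2 we have $|\zeta^\circ|\le\beta$, so $f_k(\zeta^\circ)\le-\kappa/2$ for all $k\in I$. The closed convex set on which all the $f_k$, including $f_0$, are nonpositive thus contains $\zeta^\circ$. By Lemma 2(I) it has no point with $\beta<|\zeta|\le\beta+1$, and so it lies in the ball $|\zeta|\le\beta$. This proves the first assertion, which applies in particular to program C itself.

Let $\Lambda_0$ bound $|\hat G_0|+1$ on that ball for all $\rho$. Suppose that $\zeta$ is optimal for one of the two programs, with value $m_1$, and put $\alpha=2e/\kappa$. At $(1-\alpha)\zeta+\alpha\zeta^\circ$, each constraint function of the other program is at most $(1-\alpha)e-\alpha\kappa/2\le0$. Its objective function there is at most

$$(1-\alpha)(m_1+e)\le m_1+\alpha\Lambda_0+e.$$

We may therefore take $\Lambda=1+2\Lambda_0/\kappa$. ∎

**PROOF OF THEOREM 1.** Take $v$ from (ii) with $j=s$, and put $\bar z=\alpha v$ with $\alpha>0$ small. By (iii), $G_k(\bar z)=0$ for each tight $k$. Moreover,

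$$G_k(\bar z)<0\quad\text{for every $k$ that does not become tight.}\tag{3}$$

For $k\in K$ this holds because $c_k\cdot v<0$, and for $k\notin K$ it holds by continuity. Thus $\bar z$ is feasible. Since $M(0)=0$, (3) forces the index $0$ to become tight.

Now start with $k_0=0$ and examine the index in position $\tau(k_0)$. If it is some $k\in K$, then $w_{k_0}=u_k$. Otherwise it is some $i_1\in J_{k_1}$ with $\tau(k_1)<\tau(k_0)$, and $w_{k_0}=w_{k_1}^{1/\pi_{i_1}}$. We then repeat the argument with $k_1$. The process ends after $d$ steps and gives the formula in (I). The indices $k_1,\dots,k_d$ are distinct and nonzero, so $d\le r$. For each $l<d$ the index $k_l$ was listed before position $j=\tau(k_l)$, so $c_{k_l}\in L_j\setminus L_{j-1}$. The dimension of $L_j$ therefore increases at $d$ distinct positions, and $d\le m$.

Conclusion II and the inequality $\gamma_\sigma\ge\kappa$ follow from Lemmas 2 and 3 and [17, Theorem 28.2]. Finite convex functions are Lipschitz on bounded sets, so $\hat G_k(\zeta)$ is Lipschitz in $\rho$, uniformly for $|\zeta|\le\beta+1$. Lemma 3, applied to nearby points of the cube, gives (III). ∎

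**PROOF OF THEOREM 2.** As there are finitely many types, we may fix one. Each key is then a fixed positive power of some $u_k$, so $t_s\to0$ as $u\to0$.

The origin is feasible for A($u$), so only feasible points $z$ with $G_0(z)\le0$ matter. For such a point we claim that $a\cdot z\le0$ for all $a\in\Gamma_j$ and $j\le n$, and we argue by induction on $j$. If position $j$ holds $k\in K$, then $c_k\cdot z\le G_k(z)\le u_k=0$. If it holds $i\in J_k$, then $u_k=0$ and $-c_k\in\Gamma_{j-1}$, so $c_k\cdot z\ge0$. By (1) the term $h_k$ vanishes at $z$, whence $a_i\cdot z=0$. The claim follows, and it shows that $z\perp L_n$. If $\tau(0)\le n$, then $G_0(z)=0$ by (iii). This proves (I).

Let the type be proper. The map $U=\sum_jt_jP_j$ is an automorphism of $W$. Define

$$f_k(\zeta)=w_k^{-1}\big(G_k(U\zeta)-u_k\big),\qquad k\in I,\ \zeta\in W.$$

With $\rho=\rho(u)$ we have $t_j=\rho_{j,l}t_l$ for $j\le l$. Hence $a\cdot U\zeta=t_l\,a\cdot T_l\zeta$ for every $a\in L_l$. Also $t_{\tau(k)}=w_k$, $t_{\nu(k)}=u_k$, and $t_{\nu(i)}=w_k^{1/\pi_i}$ for $i\in J_k$. Substitution in (1) gives the identity

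$$f_k(\zeta)-\hat G_k(\zeta)=w_k^{-1}h_k(\delta_{w_k}x)-H_k(x),\qquad x_i=a_i\cdot T_{\nu(i)}\zeta.\tag{4}$$

Since $\|T_l\|\le1$ and $w_k\le t_s\to0$, (2) shows that this difference tends to zero uniformly on bounded sets as $u\to0$. For quadratic functions it is zero, because then $h_k=H_k$. By Lemma 3, for small $u$ the program formed from the $f_k$ has an optimal solution $\zeta_u$ with $|\zeta_u|\le\beta$ and

$$f_0(\zeta_u)=-\gamma_\sigma(\rho(u))+o(1),$$

with no error term in the quadratic case.

It remains to prove that $M(u)=w_0f_0(\zeta_u)$. Let $z$ be feasible for A($u$) with $G_0(z)\le0$. Since $z\perp L_n$, its projection onto $L_s$ has the form $U\zeta$ with $\zeta\in W$. By (iii), $\zeta$ satisfies the constraints $f_k\le0$, and

$$G_0(z)=w_0f_0(\zeta)\ge w_0f_0(\zeta_u).$$

Conversely, put $z_u=\bar z+U\zeta_u$, where the point $\bar z\in L_s^\perp$ of (3) depends only on the type. By (iii), $z_u$ satisfies every constraint with a tight index, and $G_0(z_u)=w_0f_0(\zeta_u)$. Since $|U\zeta_u|\le\beta t_s\to0$, (3) shows that for small $u$ it satisfies all other constraints strictly. Hence $z_u$ is optimal, and (II) is proved.

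For (III), complementary slackness at $z_u$ gives $\lambda_k(u)=0$ whenever $k$ does not become tight. Put $\mu_k=w_k\lambda_k(u)/w_0$. Evaluate the Lagrangian of A($u$) at $U\zeta$ and divide by $w_0$. The indices with $\tau(k)\le n$ contribute nothing, by (iii), so

$$f_0(\zeta)+\sum_{k\in I\setminus\{0\}}\mu_kf_k(\zeta)\ge f_0(\zeta_u)\qquad(\zeta\in W).\tag{5}$$

The choice $\zeta=\zeta^\circ$ gives $\frac\kappa2\sum\mu_k\le-f_0(\zeta_u)$, so $\mu$ is bounded. Let $\mu^*$ be a limit point. Passing to the limit in (5) for each fixed $\zeta$, by means of (4) and the continuity of $\gamma_\sigma$, we obtain

$$\hat G_0+\sum\mu_k^*\hat G_k\ge-\gamma_\sigma(\rho)\quad\text{on }W,$$

where the $\hat G_k$ now belong to the limiting $\rho$. By weak duality, $\mu^*$ is a Kuhn-Tucker vector for C($\sigma,\rho$). ∎

**PROOF OF THEOREM 3.** We have $c_0\ne0$, since otherwise $\lambda=0$ would be a Kuhn-Tucker vector. For $u=\varepsilon\mathbf 1$ the index $0$ is therefore not tight at the first step. It follows that $n=1$, that the type is proper, and that every key given to an index of a set $J_k$ exceeds $\varepsilon$. Theorem 1(I) gives $0<\theta\le1$.

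If $\theta=1$, then $\Gamma_{\tau(0)}$ is generated by vectors $c_k$ alone, so $-c_0=\sum_{k\in K}\alpha_kc_k$ with all $\alpha_k\ge0$. Put $\lambda_k=\alpha_k/(1+\alpha_0)$ for $k\in K\setminus\{0\}$, and $\lambda_k=0$ for the other constraints. The convex Lagrangian then has value zero and gradient zero at the origin, so $\lambda$ is a Kuhn-Tucker vector. This contradiction shows that $\theta<1$, and (I) follows from Theorems 1(III) and 2(II).

The feasible set of B($R$) is compact, so the minimax theorem [17, Corollary 37.3.2] gives

$$N(R)=\inf_z\big\{G_0(z)+R\max(0,G_1(z),\dots,G_r(z))\big\}=\inf_{\varepsilon\ge0}\big\{M(\varepsilon\mathbf 1)+R\varepsilon\big\}.\tag{6}$$

The function $M(\varepsilon\mathbf 1)$ is convex, nonpositive, and finite near $0$, and is therefore finite on $[0,\infty)$. Put $\varepsilon=R^{-1/(1-\theta)}x$. By (I), the convex functions

$$R^{\theta/(1-\theta)}\big\{M(\varepsilon\mathbf 1)+R\varepsilon\big\}$$

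of $x$ converge to $x-\gamma x^\theta$, uniformly on compact subsets of $(0,\infty)$. The limit has the unique minimizer $x^*=(\theta\gamma)^{1/(1-\theta)}$ and the minimum $-(1-\theta)\gamma(x^*)^\theta$. By convexity, for large $R$ the last infimum in (6) is attained at some $\varepsilon_R'\sim\varepsilon_R$, and the rescaled minima converge. This proves (II).

An optimal $\lambda(R)$ exists because $V$ is upper semicontinuous. It satisfies

$$V(\lambda(R))-\varepsilon_R'\sum\lambda_k(R)\ge N(R)-R\varepsilon_R'=M(\varepsilon_R'\mathbf 1).$$

It is therefore a Kuhn-Tucker vector for A($\varepsilon_R'\mathbf 1$). Here every tight index belongs to $I$, so (III) follows from Theorem 2(III) and $\varepsilon_R'\sim\varepsilon_R$. ∎

**PROOF OF THEOREM 4.** Lemma 1, Theorem 1(I) and the inequality $\theta<1$ show that no other values occur. Conversely, let $\pi_1,\dots,\pi_d$ be permitted factors, and put $\phi_j(t)=|t|^{\pi_j}/\pi_j$. In class II, if $\pi_j=2\notin S$, use instead

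$$\phi_j(t)=(|1+t|^p-1)/p-t$$

with any $p\in S$. Consider

$$G_0=-z_d,\qquad G_1=\phi_1(z_1),\qquad G_j=\phi_j(z_j)-z_{j-1}\quad(2\le j\le d),$$

with $G_k=-1$ for $k>d$. This program belongs to the class in question. Feasibility forces $z_1=\dots=z_d=0$, so the origin is optimal.

The inverse $\psi_j$ of $\phi_j$ on $[0,\infty)$ is asymptotic at $0$ to a positive multiple of $t^{1/\pi_j}$. In A($\varepsilon\mathbf 1$) the largest feasible coordinates are $z_1=\psi_1(\varepsilon)$ and $z_j=\psi_j(z_{j-1}+\varepsilon)$. Hence $-M(\varepsilon\mathbf 1)$ has the exact order $\varepsilon^{1/(\pi_1\cdots\pi_d)}$. A Kuhn-Tucker vector would make it $O(\varepsilon)$, so none exists, and $1/\theta=\pi_1\cdots\pi_d$. ∎
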